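# Atoms Are the Only Obstruction: Minimax Approximation of Measure-to-Measure Operators by Transformers on Sampled Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that stands in for an operator between spaces of probability measures receives $N$ samples from the input law and returns $N$ output tokens. Known approximation theorems for this model restrict the geometry of the input family or the regularity of the operator. We determine the best achievable error without such restrictions. For every compact family and every continuous operator, the minimax $p$-Wasserstein risk of transformers converges to the largest distance between a target measure and the pushforwards of its input. In particular, universality holds exactly on atomless families.

We also obtain two-sided bounds at each fixed $N$. Under a logarithmic non-concentration condition, transformers attain exactly the minimax risk of all randomized procedures with $N$ output points, for every $N\ge2$. Finally, we characterize the discontinuous operators that transformers approximate consistently, and we bound the network size for Hölder operators in terms of covering numbers.

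## 1 Introduction

Bayesian updating, nonlinear filtering and the prediction of population dynamics all turn one probability distribution into another. Transformers are natural surrogates for such operators because they act on unordered clouds of tokens (Vandergrift et al., 2026; Baptista et al., 2026). A transformer moves each token by a continuous rule that depends on the whole cloud, so its output is a pushforward of its input.

Furuya, Nelsen and Cole (2026) showed that such models are not universal, because they cannot split an atom. They proved universality on compact families that satisfy a *uniform level set condition*, and they left three problems open: finding the minimal hypothesis on the family, treating discontinuous operators such as conditioning, and bounding the size of the network. Their transformer is evaluated at the exact input law. In applications it is evaluated at a sample, which suggests the following question.

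> **Given an arbitrary compact family of input laws and an arbitrary continuous operator on it, what is the smallest worst-case error of a transformer that sees $N$ independent tokens?**

We answer this question exactly as $N\to\infty$ and give two-sided bounds for each $N$. The limiting error can be computed one input at a time, and it is caused by atoms alone. We also address the other two problems in the sampled setting.

The difficulty is that a good transport map usually cannot be chosen continuously in the input. A continuous model must switch between maps, and it may be badly wrong on the switching set. Making that set Lebesgue null does not help, since the input laws may be singular. We show that the switching set can be chosen so that its cost is small under *all product measures at once*.

**Related work.** Furuya, de Hoop and Peyré (2024) proved that transformers approximate continuous in-context maps. Operators that do not split atoms were shown to be approximable under a differentiability hypothesis by Furuya, de Hoop and Lassas (2025), and under a Lipschitz hypothesis by Lavenant and Savaré (2026). For finitely many inputs, Geshkovski, Rigollet and Ruiz-Balet (2024) need essentially only the existence of a transport map for each pair. Corollary 3.2 shows that, on samples, this criterion is correct for every compact family.

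The closest result on sampled tokens is due to Cole, Nelsen and Furuya (2026, Theorem 3.11). It gives universality for uniformly sub-Gaussian families dominated by one atomless measure. Vladarean, Fatemi and Sra (2027) treat one-dimensional and elliptical laws with a different, quantile-based architecture.

Our proofs borrow several ideas:

- The dimension count in Lemma B.1 is modeled on the construction of small boundaries in topological dynamics (Lindenstrauss, 1995). We combine it with the ghost-sample device of learning theory.
- Theorem 3.3(c) is a purification result in the spirit of Dvoretzky, Wald and Wolfowitz (1951). Its random coloring resembles the extractors of Chor and Goldreich (1988).
- Topological criteria for consistent estimation go back to Le Cam and Schwartz (1960).
- Our networks pool features as in Zaheer et al. (2017).

**Contributions.**

(C1) **The exact limiting error.** We compute the limit of the minimax risk for every compact family and every continuous operator, with atoms allowed (Theorem 3.1).

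(C2) **Optimality for each number of tokens.** On atomless families, the risk is within a factor of three of an information-theoretic lower bound. Under mild non-concentration it is exactly minimax. With atoms, the upper bound has an additional term of order $N^{-1/(2p)}$ (Theorem 3.3).

(C3) **Discontinuous operators and network size.** We characterize pointwise consistency (Theorem 4.1) and give a parameter count for Hölder operators (Theorem 4.3).

**Notation.** Fix $p\in[1,\infty)$. The space $\mathcal P(\mathbb R^d)$ carries the weak topology, and $\mathcal P_p(\mathbb R^{d'})$ carries the Wasserstein distance $\mathsf W_p$. Throughout, $K\subset\mathcal P(\mathbb R^d)$ is nonempty and weakly compact. This includes every $\mathsf W_p$-compact set, on which the two topologies agree.

Let $\mathcal E_N$ be the set of measures $\frac1N\sum_{i=1}^N\delta_{x_i}$ on $\mathbb R^d$, with repetitions allowed. Let $\mathcal E_N(\Omega)$ consist of those supported in $\Omega$. We write $\mu_N$ for the empirical measure of independent samples $X_1,\dots,X_N\sim\mu$, and $\|\xi\|_\mu=(\mathbb E_\mu|\xi|^p)^{1/p}$. For an in-context map $G(\nu,x)$, put $G[\nu]=G(\nu,\cdot)_\#\nu$.

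## 2 The approximation problem for sampled tokens

This section defines the risk and describes two ways in which pushforward models can fail.

### 2.1 Transformers and their risk

We use the architecture of Furuya, Nelsen and Cole (2026). An attention layer is the in-context map
$$
(\nu,x)\mapsto x+\sum_{h=1}^H W^h\,
\frac{\int e^{\langle Q^hx,K^hy\rangle}V^hy\,\nu(dy)}{\int e^{\langle Q^hx,K^hy\rangle}\,\nu(dy)} .
$$
A *transformer* $\mathsf T$ alternates attention layers with token-wise ReLU multilayer perceptrons (MLPs), which may change the token dimension. Each layer takes the current distribution of tokens as its context. There are no positional encodings and no auxiliary noise.

For $F\colon K\to\mathcal P_p(\mathbb R^{d'})$, the minimax risk of transformers is
$$
\mathsf R_N=\inf_{\mathsf T}\ \sup_{\mu\in K}\ \big\|\mathsf W_p\big(\mathsf T[\mu_N],F(\mu)\big)\big\|_\mu .
$$

### 2.2 Obstructions caused by atoms and by continuity

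**Definition 2.1.** The *splitting cost* from $\mu$ to $\rho\in\mathcal P_p(\mathbb R^{d'})$ is
$$
\Delta(\mu,\rho)=\inf\big\{\mathsf W_p(g_\#\mu,\rho): g\in L^p(\mu;\mathbb R^{d'})\big\}.
$$

By Lemma A.1, $\Delta(\mu,\rho)=0$ if and only if $\rho$ is a Borel pushforward of $\mu$. This always holds when $\mu$ is atomless. For models evaluated at the exact law, continuity creates a second obstruction that $\Delta$ does not see.

**Example 2.2 (No continuous choice of transport).** For $a\in[\frac13,\frac23]$, let
$$
\mu^a=a\delta_0+(1-a)\delta_1,\qquad F(\mu^a)=\min(a,1-a)\,\delta_{-1}+\max(a,1-a)\,\delta_1 .
$$
Every splitting cost is zero. Yet every continuous $G$ has $\mathsf W_1(G[\mu^a],F(\mu^a))\ge\frac23$ for some $a$.

To see this, put $u(a)=G(\mu^a,0)-G(\mu^a,1)$. If $u(\frac23)\le0$ or $u(\frac13)\ge0$, then at that endpoint the output quantile function is constant on $(0,\frac23)$. The target quantile function equals $-1$ on one half of this interval and $1$ on the other, so the error is at least $\frac23$. Otherwise $u$ vanishes somewhere. The output there is a Dirac mass, and the error is again at least $\frac23$.

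## 3 The minimax risk of transformers

This section shows that sampling removes the second obstruction and leaves the first unchanged.

### 3.1 The limiting risk

**Theorem 3.1.** For every compact $K$ and every continuous $F\colon K\to\mathcal P_p(\mathbb R^{d'})$,
$$
\lim_{N\to\infty}\mathsf R_N=\max_{\mu\in K}\Delta\big(\mu,F(\mu)\big).
$$

**Corollary 3.2.**

(a) For continuous $F$, $\mathsf R_N\to0$ if and only if $F(\mu)$ is a pushforward of $\mu$ for each $\mu\in K$.

(b) $\mathsf R_N\to0$ for every continuous $F$ if and only if every measure in $K$ is atomless.

For necessity in (b), take $F$ to be a constant atomless law. In general the transformer must depend on $N$. In Example 2.2 we have $\mathsf R_N\to0$, whereas any fixed transformer has limiting error at least $\frac23$ at some input.

### 3.2 The risk for a fixed number of tokens

We compare $\mathsf R_N$ with three benchmarks that do not involve neural networks.

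- The *statistical error* $\mathsf S_N$ is the infimum of $\sup_{\mu\in K}\|\mathsf W_p(A,F(\mu))\|_\mu$ over all Borel estimators $A(X_1,\dots,X_N)\in\mathcal P_p(\mathbb R^{d'})$.
- The *quantization error* is $\mathsf Q_N=\sup_{\mu\in K}\|\Delta(\mu_N,F(\mu))\|_\mu$. For atomless $\mu$, the cost $\Delta(\mu_N,F(\mu))$ is almost surely the error of the best approximation of $F(\mu)$ by $N$ equally weighted points.
- The *unrestricted risk* $\mathsf R_N^*$ is the infimum of $\sup_{\mu\in K}\|\mathsf W_p(\frac1N\sum_i\delta_{Y_i},F(\mu))\|_\mu$ over all Borel procedures $(X_1,\dots,X_N,U)\mapsto(Y_1,\dots,Y_N)$, where $U$ is an independent random seed.

**Theorem 3.3.** Let $K$ be compact, let $F\colon K\to\mathcal P_p(\mathbb R^{d'})$ be continuous, and let $N\ge2$. Then $\mathsf R_N\ge\max(\mathsf S_N,\mathsf Q_N)$, and the following hold.

(a) If every $F(\mu)$ is supported in $\{|y|\le b\}$, then
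$$
\mathsf R_N\le2\mathsf S_N+\mathsf Q_N+4b\,\big(9d/\sqrt N\big)^{1/p}.
$$

(b) If every measure in $K$ is atomless, then $\mathsf R_N\le2\mathsf S_N+\mathsf Q_N$.

(c) If
$$
\sup_{\mu\in K}\sup_{x}\mu\big(\{y:|y-x|\le r\}\big)=o\big((\log 1/r)^{-2}\big)\quad\text{as } r\downarrow0, \tag{3.1}
$$
then $\mathsf R_N=\mathsf R_N^*$.

Condition (3.1) follows from a uniform bound $C_0r^s$ on the mass of balls, for any $s>0$. It therefore allows laws on varying curves and fractals with no common dominating measure. On such families, continuity, permutation equivariance and determinism together cost nothing.

*Sketch of proof of Theorems 3.1 and 3.3.* Full proofs are in Appendix B. The network estimates $F(\mu)$ and then applies a nearly best map from a finite list. The choice is governed by the signs of polynomials in the empirical moments, whose coefficients we take algebraically independent. Let $Z$ be the set of clouds at which one of these polynomials vanishes.

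Draw $\mu_N$ by first drawing $n$ points and then keeping $N$ of them at random. The $n$ points have $nd$ coordinates, so at most $nd$ of their sub-clouds can lie in $Z$. If $\mu$ is atomless, there are $\binom nN$ sub-clouds. Hence
$$
\mathbb P_\mu(\mu_N\in Z)\le nd\Big/\binom nN ,
$$
which tends to zero as $n\to\infty$, uniformly in $\mu$.

With atoms there are fewer distinct sub-clouds, and the count deteriorates as one atom takes almost all the mass. In that regime the loss is almost convex in the map, so switching is almost harmless. The two effects balance to give (a). For (c), we color a fine partition of $\mathcal E_N$ at random and use the color as the seed. ∎

**Example 3.4 (Rates).** Let $p=1$ and $d,d'\ge3$. Let $K\subset\mathcal P([0,1]^d)$ be atomless, and let $F\colon K\to\mathcal P([0,1]^{d'})$ be $\alpha$-Hölder for $\mathsf W_1$. Recall that $\mathbb E\,\mathsf W_1(\mu_N,\mu)\le C_dN^{-1/d}$ (Fournier and Guillin, 2015). Applying $F$ to a nearly closest point of $K$ to $\mu_N$ bounds $\mathsf S_N$, and sampling from $F(\mu)$ bounds $\mathsf Q_N$. Part (b) then gives
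$$
\mathsf R_N\le C\big(N^{-\alpha/d}+N^{-1/d'}\big),
$$
where $C$ depends only on the dimensions and the Hölder constant.

## 4 Discontinuous operators and network size

We now turn to the other two problems.

### 4.1 Discontinuous operators

**Theorem 4.1.** Let $\mathcal A$ be any subset of a compact set $K$, and let $F\colon\mathcal A\to\mathcal P_p(\mathbb R^{d'})$ be any map. The following are equivalent.

(i) There are transformers $\mathsf T_N$ such that $\|\mathsf W_p(\mathsf T_N[\mu_N],F(\mu))\|_\mu\to0$ for every $\mu\in\mathcal A$.

(ii) $F$ is the pointwise limit on $\mathcal A$ of continuous maps $F_k\colon K\to\mathcal P_p(\mathbb R^{d'})$, and $F(\mu)$ is a pushforward of $\mu$ for every $\mu\in\mathcal A$.

**Example 4.2 (Conditioning).** Write points of $[0,1]^d$ as $(u,y)$ with $u\in[0,1]^{d'}$, and fix $y_0$. Let $\mathcal A$ consist of all laws with a continuous density $f$ such that $\int f(u,y_0)\,du>0$. Let $F(\mu)$ be the conditional law of $u$ given $y=y_0$.

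Reweight $\mu$ by $e^{-k|y-y_0|^2}$, normalize, and take the $u$-marginal. This defines a continuous map $F_k$ on $\mathcal P([0,1]^d)$, and $F_k\to F$ on $\mathcal A$. All laws in $\mathcal A$ are atomless. Hence one sequence of transformers conditions all of them consistently.

### 4.2 A parameter count

**Theorem 4.3.** Let $K\subset\mathcal P([0,1]^d)$ be compact. Suppose that, for some $s>0$, every $\mu\in K$ gives mass at most $C_0r^s$ to every ball of radius $r$. Let $\alpha\in(0,1]$, and let $F\colon K\to\mathcal P([0,1]^{d'})$ satisfy
$$
\mathsf W_1(F(\mu),F(\mu'))\le\mathsf W_1(\mu,\mu')^\alpha .
$$
For $\varepsilon\in(0,\frac12)$, let $J$ be the size of an $\varepsilon^{1/\alpha}$-net in $(K,\mathsf W_1)$. Then there are $N\le(J/\varepsilon)^C$ and a transformer $\mathsf T$ with at most
$$
C\big(J^2\varepsilon^{-d/\alpha}+J\varepsilon^{-d'}\big)
$$
nonzero parameters such that $\sup_{\mu\in K}\mathbb E_\mu\mathsf W_1(\mathsf T[\mu_N],F(\mu))\le C\varepsilon$. The constant $C$ depends only on $d,d',\alpha,s,C_0$.

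The proof replaces the level set condition by an explicit source of noise. For small $\gamma$ and large $N$, the numbers $\gamma\langle X_i,X_1+\dots+X_N\rangle$ are nearly equidistributed modulo one. Both theorems are proved in Appendix C.

## 5 Conclusion

On sampled tokens, the limiting error of transformers is exactly the cost of not splitting atoms. Under mild non-concentration, transformers are also exactly minimax for each $N\ge2$. All our constructions use a single nontrivial attention layer, with zero queries and keys.

These results do not settle the corresponding problems for transformers evaluated at the exact law. Example 2.2 shows that the answer there is different. The networks in Theorem 3.3 come with no size bound, and we do not claim that the count in Theorem 4.3 is optimal. We also do not know whether (3.1) can be weakened to atomlessness.

## A Auxiliary results

Let $B=\{y\in\mathbb R^{d'}:|y|\le b\}$, let $\Pi_b$ be the projection onto $B$, and put $\sigma(u)=\min(1,\max(0,u))$. Fix a sequence $(\bar g_j)$ that is dense in $\mathcal C_c(\mathbb R^d,\mathbb R^{d'})$ for the supremum norm. It is dense in every $L^p(\mu)$, so
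$$
\Delta(\mu,\rho)=\inf_j\mathsf W_p\big((\bar g_j)_\#\mu,\rho\big). \tag{A.1}
$$
Thus $\Delta$ is upper semicontinuous, and it is $1$-Lipschitz in $\rho$.

We use the convexity of $\mathsf W_p^p$ under mixtures and the following standard facts.

**(F1) Truncation.** For continuous $F$, Dini's theorem gives $\sup_K\mathsf W_p(F,(\Pi_b)_\#F)\to0$ as $b\to\infty$. Replacing $F$ by $(\Pi_b)_\#F$ changes each of $\mathsf R_N,\mathsf R_N^*,\mathsf S_N,\mathsf Q_N$ and $\max_K\Delta$ by at most this supremum. So in Theorems 3.1 and 3.3 we may assume that $F$ takes values in $\mathcal P(B)$. Projecting an output onto $B$ then never increases its error.

**(F2) Extension.** A continuous map from a closed subset of a metric space into $\mathcal P(B)$ has a continuous extension with values in $\mathcal P(B)$ (Dugundji, 1951).

**(F3) Consistency.** If $H\colon\mathcal P(\mathbb R^d)\to\mathcal P(B)$ is continuous, then $\sup_{\mu\in K}\|\mathsf W_p(H(\mu_N),H(\mu))\|_\mu\to0$. Indeed, if $\mu^N\to\mu$ along a subsequence, Chebyshev's inequality shows that the empirical measure of $N$ draws from $\mu^N$ tends to $\mu$ in probability. Compactness and bounded convergence finish the argument.

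**(F4) Continuity and monotone limits.** For bounded continuous $f$ on $K\times\mathcal E_N$, the map $\mu\mapsto\mathbb E_\mu f(\mu,\mu_N)$ is continuous, by Skorokhod's representation. If continuous functions $f_J$ decrease to $f$ on $K$, then $\max_K f_J\to\max_K f$.

**(F5) Separation.** Let $\mathcal R\subset\mathcal C(K)$ and $c\in\mathbb R$. Suppose that for each probability measure $\pi$ on $K$, some $f\in\mathcal R$ has $\int f\,d\pi<c$. Then some finite convex combination of elements of $\mathcal R$ is less than $c$ everywhere. Otherwise, separating $\operatorname{conv}\mathcal R$ from the open convex set $\{f:\max f<c\}$ would produce a $\pi$ that violates the hypothesis.

**Lemma A.1.** Let $\mu\in\mathcal P(\mathbb R^d)$ and $\rho\in\mathcal P_p(\mathbb R^{d'})$.

(a) $\Delta(\mu,\rho)=0$ if and only if $\rho$ is a pushforward of $\mu$.

(b) Almost surely, $\liminf_N\Delta(\mu_N,\rho)\ge\Delta(\mu,\rho)$.

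*Proof.* Let $S$ be the set of atoms of $\mu$. Recall that a finite atomless measure can be pushed onto any Borel measure of the same mass.

(a) Suppose $(g_n)_\#\mu\to\rho$. By tightness, $g_n(x)$ is bounded for each $x\in S$. Along a subsequence, $g_n(x)\to g(x)$ for all $x\in S$. Fatou's lemma gives $g_\#(\mu|_S)\le\rho$. Extend $g$ to $S^c$ so that it pushes $\mu|_{S^c}$ onto the difference. The converse is immediate.

(b) By the Lipschitz property we may assume $\rho\in\mathcal P(B)$ and consider only $B$-valued maps $g$. The measure
$$
g_\#(\mu|_S)+\frac{\mu(S^c)}{\mu_N(S^c)}\,g_\#(\mu_N|_{S^c})
$$
is a pushforward of $\mu$. The second term is omitted if $\mu(S^c)=0$, and otherwise it is defined for large $N$.

By the strong law and Scheffé's lemma, $\mu_N|_S\to\mu|_S$ in total variation. So the total variation distance between the displayed measure and $g_\#\mu_N$ tends to zero, uniformly in $g$. Since $B$ is bounded, the same holds for $\mathsf W_p$. ∎

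## B Proofs of results in Section 3

### B.1 Generic hypersurfaces under product measures

Let $m(\nu)\in\mathbb R^q$ be the vector of all moments of $\nu$ of degrees $1,\dots,2N$. This map is injective on $\mathcal E_N$. Indeed, suppose $m(\nu')=m(\nu)$. Integrating
$$
P_\nu(x)=\prod_{y\in\operatorname{supp}\nu}|x-y|^2
$$
shows that $\operatorname{supp}\nu'\subset\operatorname{supp}\nu$, and omitting one factor at a time identifies the weights.

Call polynomials $h_1,\dots,h_J$ on $\mathbb R^q$ *$n$-generic* if, for some $k\ge nd$, they have degree at most $k$ and all their coefficients up to degree $k$ are jointly algebraically independent over $\mathbb Q$. Almost every coefficient vector has this property. Hence every finite family of polynomials is a locally uniform limit of $n$-generic families. Put
$$
Z=\{\nu\in\mathcal E_N: h_j(m(\nu))=0\text{ for some }j\},
$$
and let $a(\nu)$ be the mass of the heaviest atom of $\nu$.

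**Lemma B.1.** Let $n\ge2N$, and let $h_1,\dots,h_J$ be $n$-generic.

(a) For every atomless $\mu$, $\ \mathbb P_\mu(\mu_N\in Z)\le nd/\binom nN$.

(b) For every $\mu$, $\ \mathbb E_\mu\big[(1-a(\mu_N))\mathbf 1_Z(\mu_N)\big]\le9d/\sqrt N$.

*Proof.* We first show that *a set $S$ of $s\le n$ points supports at most $sd$ elements of $Z$.*

Suppose it supports distinct $\nu_1,\dots,\nu_{sd+1}$, with $h_{j_i}(m(\nu_i))=0$. The points $m(\nu_i)$ are distinct. Their coordinates lie in the field $\mathbb F$ generated by the coordinates of $S$, which has transcendence degree at most $sd$ over $\mathbb Q$.

Let $c\in\mathbb R^M$ list all coefficients of the $h_j$. The $sd+1$ equations are linear in $c$, with coefficients in $\mathbb F$. They are linearly independent, because polynomials of degree $sd$ interpolate arbitrary data at $sd+1$ distinct points. So $sd+1$ entries of $c$ are $\mathbb F$-linear combinations of the others. The transcendence degree of $\mathbb Q(c)$ is then at most $sd+M-(sd+1)<M$, a contradiction.

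(a) Draw $n$ samples, which are almost surely distinct, and keep a uniformly random subset of size $N$. The resulting measure has the law of $\mu_N$. At most $nd$ of the $\binom nN$ outcomes lie in $Z$.

(b) Use the same procedure with $2N$ samples, and condition on them. Suppose they take $s$ distinct values, with multiplicities $n_1\ge\dots\ge n_s$. If $s=1$, then $a(\mu_N)=1$. Otherwise put $u=2N-n_1$, so that
$$
n_1\ge 2N/s,\qquad n_2\ge u/s,\qquad 1-a(\mu_N)\le u/N .
$$
We have $\binom{2N}N\ge4^N/(2\sqrt N)$, and $\binom lk\le2^l\min(\frac12,l^{-1/2})$ for $l\ge1$. The outcome with multiplicities $(k_i)$ therefore has conditional probability
$$
\binom{2N}{N}^{-1}\prod_{i=1}^s\binom{n_i}{k_i}
\le\frac{2\sqrt N\;2^{2-s}}{\sqrt{n_1n_2}}
\le\frac{4\sqrt2\,s\,2^{-s}}{\sqrt u}.
$$
At most $sd$ outcomes lie in $Z$. So the conditional expectation is at most $4\sqrt2\,d\,s^22^{-s}\sqrt u/N$. The claim follows from $s^22^{-s}\le\frac98$ and $u\le2N$. ∎

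### B.2 Switching between maps with a transformer

Let $\Omega$ be a compact cube, $D=\mathcal E_N(\Omega)$ and $B'=[-b,b]^{d'}$. Let $g_1,\dots,g_J\colon\mathbb R^d\to B$ be continuous, and let $h_1,\dots,h_J$ be polynomials with $\max_jh_j(m(\nu))>0$ on $D$. For $\nu\in D$, let $j(\nu)$ be the first index with $h_j(m(\nu))>0$, and set
$$
\mathcal G(\nu)=
\begin{cases}
\{g_{j(\nu)}\},&\nu\notin Z,\\
\operatorname{conv}\{g_j:h_j(m(\nu))\ge0\},&\nu\in Z.
\end{cases}
$$

**Lemma B.2.** Let $L\ge0$ be bounded and continuous on $K\times\mathcal E_N\times\mathcal P(B')$, and let $\eta>0$. There is a $B'$-valued transformer $\mathsf T$ such that
$$
\sup_{\mu\in K}\mathbb E_\mu L(\mu,\mu_N,\mathsf T[\mu_N])
\le\sup_{\mu\in K}\mathbb E_\mu\Big[\mathbf 1_D(\mu_N)\max_{g\in\mathcal G(\mu_N)}L(\mu,\mu_N,g_\#\mu_N)\Big]
+\|L\|_\infty\sup_{\mu\in K}\mathbb P_\mu(\mu_N\notin D)+\eta .
$$

*Proof.* **Step 1 (Construct the networks).** For $t\in\mathbb N$, define
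$$
\lambda_j^t(z)=\sigma(th_j(z))\prod_{i<j}\big(1-\sigma(th_i(z))\big),\qquad
\Psi_t(x,z)=\sum_j\lambda_j^t(z)g_j(x).
$$
Since $D$ is compact, the weights sum to one on $m(D)$ for large $t$.

Let the first attention layer be the identity. Let the first MLP send $x$ to $(x,\psi(x),0)\in\mathbb R^{d+2q}$, where $\psi$ approximates the vector of monomials on $\Omega$. An attention head with zero queries and keys writes $\int\psi\,d\nu$ into the last block. The second MLP approximates $\Psi_t$ on a compact neighborhood of $\Omega\times m(D)$ and clips each coordinate to $[-b,b]$. By universality of MLPs, this gives a $B'$-valued transformer $\mathsf T_t$ with
$$
|\mathsf T_t(\nu,x)-\Psi_t(x,m(\nu))|\le1/t\quad\text{on }D\times\Omega .
$$

**Step 2 (Identify the limit points).** Let $\nu_t\to\nu$ in $D$ as $t\to\infty$ along a subsequence. If $h_j(m(\nu))<0$, then $\lambda_j^t(m(\nu_t))=0$ eventually. If $\nu\notin Z$, then $\lambda_{j(\nu)}^t(m(\nu_t))=1$ eventually. Hence every limit point of $\mathsf T_t[\nu_t]$ has the form $g_\#\nu$ with $g\in\mathcal G(\nu)$.

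**Step 3 (Pass to the limit uniformly).** Choose $\mu^t\in K$ within $1/t$ of maximizing $\mathbb E_\mu[\mathbf 1_D(\mu_N)L(\mu,\mu_N,\mathsf T_t[\mu_N])]$. Along a subsequence, $\mu^t\to\mu\in K$. By Skorokhod's representation, we may assume that the corresponding empirical measures converge almost surely.

Since $D$ is closed, Step 2 and the reverse Fatou lemma bound the upper limit of these expectations by the first term on the right of the claimed inequality. The event $\mu_N\notin D$ contributes at most the second term. Take $t$ large along the subsequence. ∎

**Proposition B.3.** Let $N\ge2$ and $\varepsilon>0$. Let $A\colon\mathcal E_N\to\mathcal P(B)$ and $g_1,\dots,g_J\colon\mathbb R^d\to B$ be continuous. There is a transformer $\mathsf T$ such that, for all $\mu\in K$ and all $\rho\in\mathcal P_p(\mathbb R^{d'})$,
$$
\|\mathsf W_p(\mathsf T[\mu_N],\rho)\|_\mu
\le\Big\|\min_j\mathsf W_p\big((g_j)_\#\mu_N,\rho\big)\Big\|_\mu
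+2\|\mathsf W_p(A(\mu_N),\rho)\|_\mu+\kappa_N+\varepsilon .
$$
Here $\kappa_N=4b(9d/\sqrt N)^{1/p}$ in general, and $\kappa_N=0$ if $K$ is atomless.

*Proof.* Define the excess error of an output $\tau$ by
$$
e(\nu,\tau)=\Big(\mathsf W_p(\tau,A(\nu))-\min_j\mathsf W_p\big((g_j)_\#\nu,A(\nu)\big)\Big)_+ ,
$$
and put $e_j(\nu)=e(\nu,(g_j)_\#\nu)$. Fix $\eta>0$ and $n\ge2N$. By tightness, choose $\Omega$ with $\mathbb P_\mu(\mu_N\notin D)\le\eta$ on $K$. By the Stone–Weierstrass theorem, choose $n$-generic polynomials with
$$
|h_j(m(\nu))-(2\eta-e_j(\nu))|<\eta\quad\text{on }D .
$$
Since $\min_je_j=0$, we have $\max_jh_j(m(\nu))>0$ on $D$. Moreover, $h_j(m(\nu))\ge0$ implies $e_j(\nu)<3\eta$.

Let $x$ be a heaviest atom of $\nu\in D$. Every $B$-valued map $g$ satisfies
$$
\mathsf W_p(g_\#\nu,\delta_{g(x)})\le2b(1-a(\nu))^{1/p},
$$
and the function $y\mapsto\mathsf W_p(\delta_y,A(\nu))$ is convex. Apply the displayed bound to a convex combination of the $g_j$ and to each map in the combination. This yields
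$$
\max_{g\in\mathcal G(\nu)}e(\nu,g_\#\nu)\le3\eta+4b\,(1-a(\nu))^{1/p}\,\mathbf 1_Z(\nu).
$$
Now use Lemma B.1 and Lemma B.2 with $L=e^p$, which is bounded by $(\operatorname{diam}B')^p$. Since $N\ge2$, we have $nd/\binom nN\to0$ as $n\to\infty$. For small $\eta$ and large $n$, we obtain $\mathsf T$ with
$$
\sup_{\mu\in K}\|e(\mu_N,\mathsf T[\mu_N])\|_\mu\le\kappa_N+\varepsilon .
$$
The triangle inequality gives
$$
\mathsf W_p(\tau,\rho)\le e(\nu,\tau)+\min_j\mathsf W_p((g_j)_\#\nu,\rho)+2\mathsf W_p(A(\nu),\rho),
$$
and Minkowski's inequality completes the proof. ∎

### B.3 Proof of Theorem 3.1

The measure $\mathsf T[\mu_N]$ is a pushforward of $\mu_N$, so $\mathsf R_N\ge\mathsf Q_N$. Lemma A.1(b) and Fatou's lemma give $\liminf_N\mathsf Q_N\ge\max_K\Delta(\mu,F(\mu))$.

For the upper bound, assume by (F1) that $F$ takes values in $\mathcal P(B)$. Extend $F$ to $\mathcal P(\mathbb R^d)$ by (F2). Fix $J$, and enlarge $B$ to contain the ranges of $\bar g_1,\dots,\bar g_J$. Apply Proposition B.3 with $A=F$, $g_j=\bar g_j$, $\rho=F(\mu)$ and $\varepsilon=1/N$. By (F3), used for $F$ and for each map $\nu\mapsto(\bar g_j)_\#\nu$,
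$$
\limsup_N\mathsf R_N\le\max_{\mu\in K}\min_{j\le J}\mathsf W_p\big((\bar g_j)_\#\mu,F(\mu)\big).
$$
Let $J\to\infty$ and use (A.1) and (F4). ∎

### B.4 Proof of Theorem 3.3(a) and (b)

We have seen that $\mathsf R_N\ge\mathsf Q_N$. Also $\mathsf R_N\ge\mathsf S_N$, because a transformer is an estimator. For the upper bounds, assume that $F$ takes values in $\mathcal P(B)$.

We first show that continuous estimators approach $\mathsf S_N$. Let $c>c'>\mathsf S_N^p$. Take a Borel estimator whose expected loss $\mathsf W_p^p$ is at most $c'$ on $K$. Project it onto $B$ and average it over permutations of the sample. Neither operation increases the expected loss, and the result is a Borel map $A_0\colon\mathcal E_N\to\mathcal P(B)$.

Let $\pi$ be a probability measure on $K$, and draw $\mu\sim\pi$. By Lusin's theorem and (F2), some continuous $A$ agrees with $A_0$ at $\mu_N$ outside an event of arbitrarily small probability. The loss is bounded, so we can arrange that
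$$
\int\mathbb E_\mu\mathsf W_p^p(A(\mu_N),F(\mu))\,\pi(d\mu)<c .
$$
By (F4), (F5) and convexity of $\mathsf W_p^p$, a single continuous $A$ has expected loss less than $c$ at every $\mu\in K$.

Apply Proposition B.3 with this $A$ and $g_j=\Pi_b\circ\bar g_j$. It gives
$$
\mathsf R_N\le\max_{\mu\in K}\Big\|\min_{j\le J}\mathsf W_p\big((\bar g_j)_\#\mu_N,F(\mu)\big)\Big\|_\mu+2c^{1/p}+\kappa_N .
$$
By (A.1), dominated convergence and (F4), the first term tends to $\mathsf Q_N$ as $J\to\infty$. Finally let $c\downarrow\mathsf S_N^p$. ∎

### B.5 Proof of Theorem 3.3(c)

Clearly $\mathsf R_N\ge\mathsf R_N^*$. Assume that $F$ takes values in $\mathcal P(B)$, and let $c>(\mathsf R_N^*)^p$. By (3.1), $K$ is atomless.

**Step 1 (Reduce to a finite mixture).** Take a procedure with outputs in $B$ whose worst expected loss is less than $c$. By exchangeability, its risk is unchanged if we sort the sample lexicographically and then apply a uniformly random permutation.

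Let $\pi$ be a probability measure on $K$. By Fubini's theorem, we can fix the permutation and the seed so that the $\pi$-averaged loss remains below $c$. The tokens are almost surely distinct, so the output is $G_0[\mu_N]$ for a Borel in-context map $G_0$. Approximate $G_0$ in $L^p$ of the law of $(\mu_N,X_1)$, with $\mu\sim\pi$, by a continuous $B$-valued map $G$. Since
$$
\mathbb E\,\mathsf W_p^p(G[\mu_N],G_0[\mu_N])\le\mathbb E\,|G(\mu_N,X_1)-G_0(\mu_N,X_1)|^p,
$$
the averaged loss of $G$ can also be kept below $c$.

By (F5), there are finitely many continuous $G_i\colon\mathcal E_N\times\mathbb R^d\to B$ and a probability vector $(w_i)$ such that
$$
\sup_{\mu\in K}\mathbb E_\mu\bar\ell(\mu_N,F(\mu))<c,\qquad\text{where}\quad
\ell_i(\nu,\rho)=\mathsf W_p^p(G_i[\nu],\rho),\quad\bar\ell=\sum_iw_i\ell_i .
$$

**Step 2 (Partition the clouds).** Fix $\eta>0$, and choose $\Omega$ with $\mathbb P_\mu(\mu_N\notin D)\le\eta$ on $K$. Choose a finite set $\mathcal F\subset\mathcal P(B)$ so that each function $\mathsf W_p^p(\cdot,\rho)$ on $\mathcal P(B)$, with $\rho\in\mathcal P(B)$, is uniformly within $\eta$ of one with $\rho\in\mathcal F$. Let $r$ be small and put $n=\lceil\Lambda\log(1/r)\rceil$, with $\Lambda$ chosen below. The constants $c_1,C_1,C_2$ will not depend on $r$ or $\Lambda$.

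Let $\nu\ne\nu'$ be uniform on two $N$-point subsets of an $r$-separated subset of $\Omega$. Then $\int P_\nu\,d(\nu'-\nu)\ge r^{2N}/N$. The coefficients of $P_\nu$ are bounded, so
$$
|m(\nu)-m(\nu')|\ge c_1r^{2N}=:4\theta .
$$
Choose $\nu_1,\dots,\nu_J\in D$, with $J\le r^{-C_1}$, whose moment vectors form a $\theta$-net of $m(D)$. Choose $n$-generic polynomials of degree $nd$ such that
$$
\big|h_j(z)-\big(2\theta^2-|z-m(\nu_j)|^2\big)\big|<\theta^2\quad\text{on }m(D).
$$
Then $j(\nu)$ is defined on $D$, and $|m(\nu)-m(\nu_{j(\nu)})|<2\theta$. So different $N$-point subsets of an $r$-separated subset of $\Omega$ receive different indices. Since $m$ is continuous and injective on the compact set $D$, we also have $\nu_{j(\nu)}\to\nu$ uniformly as $r\to0$.

**Step 3 (Color the cells).** Let $x\in(\mathbb R^d)^n$. For each $N$-element set $I\subset\{1,\dots,n\}$, let $j_I(x)$ be the index of the cloud $(x_i)_{i\in I}$, or $0$ if that cloud is not in $D$.

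The list $(j_I(x))_I$ is determined by the set $\{i:x_i\in\Omega\}$ and by the signs of $J\binom nN$ polynomials of degree at most $2Nnd$ in $nd$ variables. Any $l\ge v$ real polynomials of degree at most $k$ in $v$ variables realize at most $(8ekl/v)^v$ sign vectors in $\{-,0,+\}^l$ (Warren, 1968; Goldberg and Jerrum, 1995). For small $r$ we have $n\le1/r$. The number of possible lists is therefore at most
$$
\exp\big(C_2n\log(1/r)\big)\le\exp(C_2n^2/\Lambda).
$$

Choose colors $\chi(1),\dots,\chi(J)$ independently with law $(w_i)$. Fix $\rho\in\mathcal F$ and a list arising from an $r$-separated $x$. Its nonzero entries are distinct. By Hoeffding's inequality, the bound
$$
\binom nN^{-1}\sum_{I:\,j_I\ne0}\big(\ell_{\chi(j_I)}-\bar\ell\big)(\nu_{j_I},\rho)\le\eta \tag{B.1}
$$
fails with probability at most $\exp\big(-2\eta^2\binom nN/(2b)^{2p}\big)$. Moreover $\binom nN\ge n^2/4$ for $n\ge2N$. Fix $\Lambda$ large. For all small $r$, a union bound then gives one coloring for which (B.1) holds for every $r$-separated $x$ and every $\rho\in\mathcal F$.

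**Step 4 (Combine the estimates).** Let $x$ consist of $n$ independent samples from $\mu\in K$. The probability that $x$ is not $r$-separated is at most $n^2$ times the left side of (3.1), which tends to zero as $r\to0$. Taking expectations in (B.1) gives, for small $r$,
$$
\mathbb E_\mu\Big[\mathbf 1_D(\mu_N)\,\big(\ell_{\chi(j(\mu_N))}-\bar\ell\big)(\nu_{j(\mu_N)},\rho)\Big]\le2\eta
\qquad(\mu\in K,\ \rho\in\mathcal F).
$$
Put $g_j=G_{\chi(j)}(\nu_j,\cdot)$. Replacing a suitable $\rho$ by $F(\mu)$ costs at most $2\eta$. By uniform continuity on $D\times\Omega$, passing from $\nu_{j(\mu_N)}$ to $\mu_N$ costs at most $\eta$ for small $r$. Hence
$$
\mathbb E_\mu\Big[\mathbf 1_D(\mu_N)\,\mathsf W_p^p\big((g_{j(\mu_N)})_\#\mu_N,F(\mu)\big)\Big]\le c+5\eta .
$$
By Lemma B.1(a), $\mathbb P_\mu(\mu_N\in Z)\le\eta$ for small $r$. Lemma B.2 with $L(\mu,\nu,\tau)=\mathsf W_p^p(\tau,F(\mu))$ now gives
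$$
\mathsf R_N^p\le c+6\eta+2(\operatorname{diam}B')^p\eta .
$$
Let $\eta\downarrow0$ and $c\downarrow(\mathsf R_N^*)^p$. ∎

## C Proofs of results in Section 4

### C.1 Proof of Theorem 4.1

Assume (i). The mean measures $F_N(\mu)=\mathbb E_\mu\big[(\Pi_N)_\#\mathsf T_N[\mu_N]\big]$ depend continuously on $\mu$, by (F4). By convexity,
$$
\mathsf W_p(F_N(\mu),F(\mu))\le\|\mathsf W_p(\mathsf T_N[\mu_N],F(\mu))\|_\mu+\mathsf W_p\big((\Pi_N)_\#F(\mu),F(\mu)\big)\to0 .
$$
Also $\|\Delta(\mu_N,F(\mu))\|_\mu\to0$. Lemma A.1 and Fatou's lemma show that $F(\mu)$ is a pushforward of $\mu$.

Assume (ii). By (F1) and (F2), we may suppose that $F_k$ is defined on $\mathcal P(\mathbb R^d)$ and takes values supported in a ball of radius $b_k$. Enlarge this ball to contain the ranges of $\bar g_1,\dots,\bar g_k$. By (F3), we can choose $k=k(N)\to\infty$ so slowly that
$$
b_kN^{-1/(2p)}\to0\qquad\text{and}\qquad\sup_{\mu\in K}\|\mathsf W_p(F_k(\mu_N),F_k(\mu))\|_\mu\to0 .
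$$
Let $\mathsf T_N$ be given by Proposition B.3 for $A=F_k$, the maps $\bar g_1,\dots,\bar g_k$, and $\varepsilon=1/N$. Take $\mu\in\mathcal A$ and $\rho=F(\mu)$. For each fixed $j$,
$$
\limsup_N\|\mathsf W_p(\mathsf T_N[\mu_N],F(\mu))\|_\mu\le\mathsf W_p\big((\bar g_j)_\#\mu,F(\mu)\big).
$$
The infimum over $j$ is $\Delta(\mu,F(\mu))=0$. ∎

### C.2 Proof of Theorem 4.3

Put $\delta=\varepsilon^{1/\alpha}$, and let $\mu^1,\dots,\mu^J\in K$ be the net. Write $\operatorname{tri}(u)=2\operatorname{dist}(u,\mathbb Z)$. The constants $c,C$ may change from line to line.

**Step 1 (Estimate the target).** We use a minimum distance rule in the manner of Yatracos (1985). Let $\psi_v$ be the $O(\delta^{-d})$ nodal functions of a regular triangulation of the cube whose simplices have diameter at most $\delta$. Each is a ReLU network of bounded size. Choose $1$-Lipschitz functions $f_{ij}=-f_{ji}$ with $\int f_{ij}\,d(\mu^i-\mu^j)=\mathsf W_1(\mu^i,\mu^j)$, and set
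$$
\xi_j=\max_i\Big|\sum_vf_{ij}(v)\int\psi_v\,d\mu_N-\int f_{ij}\,d\mu^j\Big| .
$$
Then $\mathsf W_1(\mu^i,\mu^j)\le\xi_i+\xi_j$ and $\xi_j\le\mathsf W_1(\mu_N,\mu^j)+\delta$.

For $N\ge\varepsilon^{-C}$, the event $\mathsf W_1(\mu_N,\mu)\le\delta$ has probability at least $1-\varepsilon$ (Fournier and Guillin, 2015). On this event, the net point $\mu^i$ closest to $\mu$ has $\xi_i\le3\delta$. Consequently $\xi_j<4\delta$ implies $\mathsf W_1(\mu^j,\mu)\le8\delta$.

Put $t_0=0$ and $t_j=\max_{i\le j}\sigma(4-\xi_i/\delta)$. On the same event, $t_J=1$ and
$$
\bar\rho=\sum_j(t_j-t_{j-1})F(\mu^j)
$$
is within $8\varepsilon$ of $F(\mu)$.

**Step 2 (Build a sampler).** Round $F(\mu^j)$ to a grid with $n_0=O(\varepsilon^{-d'})$ points. Write the rounded measure as the image of $\mathrm{Unif}[0,1]$ under a step function, and average that function over windows of width $\varepsilon/n_0$. This gives a piecewise linear map $q_j\colon[0,1]\to[0,1]^{d'}$ with $O(n_0)$ pieces and Lipschitz constant $O(n_0/\varepsilon)$. It pushes $\mathrm{Unif}[0,1]$ to within $C\varepsilon$ of $F(\mu^j)$.

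With $k_1=\lceil J/\varepsilon\rceil$ and coordinate-wise minima, define
$$
S(u)=\sum_j\min\big\{q_j(\operatorname{tri}(k_1u)),\ k_1(u-t_{j-1})_+,\ k_1(t_j-u)_+\big\}.
$$
At most one summand is nonzero, so $S$ takes values in the cube. Its Lipschitz constant is at most $L_0=(J/\varepsilon)^C$.

Outside a set of length at most $4/k_1$, the interval $[t_{j-1},t_j]$ is a union of full periods of $\operatorname{tri}(k_1u)$ on which $S(u)=q_j(\operatorname{tri}(k_1u))$. Thus, on the event of Step 1, $S_\#\mathrm{Unif}[0,1]$ is within $C\varepsilon$ of $\bar\rho$.

**Step 3 (Extract noise from the tokens).** Set
$$
k_0=\lceil L_0/\varepsilon\rceil,\qquad\gamma=\frac1{2dk_0},\qquad\Theta_i=\gamma\langle X_i,X_1+\dots+X_N\rangle .
$$
For $1\le k\le k_0$, let $c_k=\frac1N\sum_le^{2\pi\mathrm ik\Theta_l}$, and write $\phi(\zeta)=\int e^{2\pi\mathrm i\langle\zeta,x\rangle}\mu(dx)$. Conditioning on $X_1,X_2$ gives
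$$
\mathbb E|c_k|^2\le\frac1N+\mathbb E\big|\phi\big(k\gamma(X_1-X_2)\big)\big|^{N-2}.
$$
Let $\eta=k_0^{-4}$ and $r=\min\{1,(\eta/C_0)^{1/s}\}$. Partition the cube into $O(r^{-d})$ cells of diameter at most $r/4$. With probability at least $1-3\eta$, we have $|X_1-X_2|\ge r$, and both points lie in cells of mass at least $c\eta r^d$. For $x$ in the cell of $X_1$ and $y$ in the cell of $X_2$,
$$
\gamma r^2/2\le k\gamma\langle X_1-X_2,x-y\rangle\le1/2 .
$$
Now $1-|\phi(\zeta)|^2=\iint\big(1-\cos2\pi\langle\zeta,x-y\rangle\big)\,\mu(dx)\mu(dy)$, and $1-\cos2\pi u\ge8u^2$ on $[0,\frac12]$. It follows that
$$
\mathbb E|c_k|^2\le\frac1N+3\eta+\exp\big(-c(N-2)\eta^2\gamma^2r^{2d+4}\big).
$$
Some $N\le(J/\varepsilon)^C$ makes this at most $5\eta$ and also meets the requirement of Step 1.

By the Erdős–Turán inequality, the discrepancy of $(\Theta_i)$ modulo one is at most $C(1/k_0+\sum_{k\le k_0}|c_k|/k)$. Its expectation is therefore at most $C/k_0$. So the empirical law of the numbers $\operatorname{tri}(\Theta_i)$ has expected $\mathsf W_1$-distance at most $C\varepsilon/L_0$ from $\mathrm{Unif}[0,1]$. The Lipschitz bound on $S$ holds for every sample. Hence the outputs $S(\operatorname{tri}(\Theta_i))$ have expected error at most $C\varepsilon$.

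**Step 4 (Count the parameters).** One MLP and one uniform attention head compute the sample mean and the numbers $\int\psi_v\,d\mu_N$, using $O(\delta^{-d})$ parameters. Computing the $\xi_j$ and $t_j$ takes $O(J^2\delta^{-d})$ more, and the maps $q_j$ take $O(J\varepsilon^{-d'})$.

A ReLU network of size $O(\log(1/\beta))$ computes a bounded product to accuracy $\beta$ (Yarotsky, 2017). We use this for the inner product of a token with the sample mean, with $\beta=\varepsilon/(L_0N)$. This changes each output by $O(\varepsilon)$. On an interval of length $l\ge2$, the map $\operatorname{tri}$ is computed exactly with size $O(\log l)$ (Telgarsky, 2016).

These last parts have depth $O(\log(J/\varepsilon))$. Carrying the $t_j$ through them costs $O(J\log(J/\varepsilon))$ parameters, which is absorbed by $J^2\delta^{-d}$. The total is $O(J^2\varepsilon^{-d/\alpha}+J\varepsilon^{-d'})$. ∎
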